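# RECOVERY WITH MEASURED ANCILLAS: HOW FAR THE INFORMATION BUDGET OF QUANTUM DIFFUSION EXTENDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Information-calibrated quantum diffusion gives each reverse step an error budget equal to the Holevo information $\Delta$ lost in the forward step. A channel, which discards its ancillas, can attain this budget. The circuits trained for generation instead measure every ancilla and are scored outcome by outcome. We study what this restriction costs in Born-averaged infidelity. For a depolarizing step with retention $\lambda$ in dimension $d$, a recovery with $k\le d$ outcomes achieves infidelity at most $1-e^{-\Delta}+(1-\lambda)(1-k/d)$, and the last term is optimal. Hence $n$ measured ancillas are necessary and sufficient to guarantee infidelity $1-e^{-\Delta}$ on all $n$-qubit ensembles. The lower bound also shows that the two-ancilla circuits of a reported four-qubit experiment cannot meet their budget at any depth. The guarantee $1-e^{-\Delta}$ extends to all mixtures of unitaries but not to all unital channels: we construct unital channels with $\Delta\to0$ for which every fully measured recovery has infidelity $\Omega(\sqrt\Delta)$. For unital channels, discarding $O(\log(1/\Delta))$ ancillas restores infidelity $O(\Delta)$.

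## 1 INTRODUCTION

Quantum diffusion models generate an ensemble of states by undoing a noise process in stages (Zhang et al., 2024; Kwun et al., 2025). A stage couples the system to fresh ancillas, measures them, and passes on the conditional state. These measurements supply the randomness of the generator.

Anonymous (2027), hereafter ICQD, proposed calibrating each stage by the Holevo information $\Delta_t$ that the corresponding forward step destroys. The justification is that some channel reverses the step with expected log-fidelity loss at most $\Delta_t$. That channel generally has many Kraus operators, and nobody learns which one acted. Once all ancillas are measured, each outcome identifies a single Kraus operator, and the conditional states themselves must be accurate.

This distinction matters in practice. The four-qubit models of ICQD exceed their budget even when trained for recovery alone, and its Appendix C.5 leaves open whether optimization or capacity is responsible. We therefore ask: does lost information still control recovery when every ancilla is measured, and how many ancillas does that take?

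Our three main contributions are as follows.

- **The worst-case price of few outcomes.** For depolarization with retention $\lambda$ and $k\le d$ outcomes, the optimal Born-averaged infidelity exceeds $1-e^{-\Delta}$ by at most $(1-\lambda)(1-k/d)$. This excess is attained.
- **The limits of measured recovery.** Every mixture of unitaries admits infidelity $1-e^{-\Delta}$. At fixed dimension and ensemble size, vanishing information loss forces vanishing error exactly for unital channels. Yet no dimension-independent linear bound holds for unital channels: the error can be of order $\sqrt\Delta$ or more, however many ancillas are measured.
- **A capacity obstruction in the four-qubit experiment.** From the reported value of $\Delta_{12}$, we prove that no circuit with two measured ancillas, and no others, satisfies the constraint at the terminal step.

## 2 RELATED WORK

Recovery theorems bound the error of a reverse channel by a loss of information (Petz, 1986; Fawzi & Renner, 2015; Wilde, 2015; Buscemi et al., 2016; Junge et al., 2018). Their recovery maps sum over unobserved Kraus operators. Squared fidelity is concave in the output, so our outcome-wise bound for mixtures of unitaries implies the corresponding average-fidelity bound for channels. Our upper bounds use Wilde's interpolation argument and the Kraus operators of rotated Petz maps.

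For a single state, exact measured recovery is Nielsen's (1999) majorization theorem. The number of outcomes is then a communication cost, for which Hayden & Winter (2003) and Harrow & Lo (2004) proved lower bounds. Our rank argument is in their spirit. Gregoratti & Werner (2003) also single out mixtures of unitaries, but they measure the environment of the forward channel, which is inaccessible here. Within quantum diffusion, Kwun et al. (2025) compare ancilla counts numerically, Bompais et al. (2026) reverse monitored trajectories by state-dependent feedback, and Fayad (2026) gives a fidelity floor for Gaussian decoders.

Unital channels need not be mixtures of unitaries (Landau & Streater, 1993). Our counterexample draws on two further known ideas: the mod-2 invariant of the dimension-drop algebra (Dadarlat & Loring, 1996) and the winding-number argument of Exel & Loring (1989). Relatedly, taking direct sums of copies can shrink the distance between unitary orbits; see Marcoux et al. (2025). We turn this obstruction into a quantitative separation between Holevo loss and the error of every fully measured instrument. Random combinations of Kraus operators, used in Theorem 6, are a standard way to reduce Kraus rank (Lancien & Winter, 2024).

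## 3 MEASURED ANCILLAS AND RECOVERABILITY

Let $\{p_x,\rho_x\}$ be a finite ensemble on $\mathbb C^d$, possibly with a single state. Let $\mathcal N$ be a channel on $\mathbb C^d$, and write $\rho_x'=\mathcal N(\rho_x)$. With natural logarithms, the Holevo information and its decrement are

$$\chi(\{p_x,\rho_x\})=S\Big(\sum_xp_x\rho_x\Big)-\sum_xp_xS(\rho_x),\qquad \Delta=\chi(\{p_x,\rho_x\})-\chi(\{p_x,\rho'_x\}).$$

We write $F(\rho,\omega)=\|\sqrt\rho\sqrt\omega\|_1$ and $\mathcal D_\lambda(\rho)=\lambda\rho+(1-\lambda)\mathbb I/d$.

A *measured recovery* with $k$ outcomes consists of $d\times d$ matrices $A_1,\dots,A_k$ with $\sum_bA_b^\dagger A_b=\mathbb I$. On input $\rho'_x$, outcome $b$ has probability $\operatorname{Tr}A_b\rho_x'A_b^\dagger$ and leaves the state $\widehat\rho\propto A_b\rho'_xA_b^\dagger$. The case $k=2^a$ describes an arbitrary unitary on the system and $a$ pure ancilla qubits, followed by measurement of those qubits. This is the form of Equation (219) in ICQD.

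The Born-averaged infidelity is

$$r=1-\mathbb E\,F(\rho_X,\widehat\rho)^2=1-\sum_xp_x\sum_b\big\|\sqrt{\rho_x}A_b\sqrt{\rho'_x}\big\|_1^2. \tag{1}$$

Let $r_k$ be its minimum over measured recoveries with $k$ outcomes, and let $r_\infty=\inf_kr_k$.

ICQD trains with the clipped loss $L_\gamma=\mathbb E[-2\log\max\{\gamma,F\}]$. For $0<\gamma\le1/e$,

$$r\le2\big(1-\sqrt{1-r}\big)\le L_\gamma\le c_\gamma r,\qquad c_\gamma=\frac{2\log(1/\gamma)}{1-\gamma^2}. \tag{2}$$

Thus our lower bounds apply directly to $L_\gamma$, and our upper bounds apply with the factor $c_\gamma$.

**Theorem 1 (Depolarizing recovery with $k$ outcomes).** *Let $\mathcal N=\mathcal D_\lambda$ with $0\le\lambda<1$, and let $1\le k\le d$. Every ensemble satisfies*

$$r_k\le1-e^{-\Delta}+(1-\lambda)\Big(1-\frac kd\Big). \tag{3}$$

*Equality holds when the ensemble is a single pure state.*

At $k=d$, the Fuchs–van de Graaf inequality bounds the expected trace distance of the conditional output from its target by $\sqrt{1-e^{-\Delta}}$. ICQD obtains the same bound with unrestricted channels. Here it is achieved on $n$ qubits with $n$ measured ancillas and none discarded.

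The obstruction for $k<d$ is present at every step of the diffusion path.

**Theorem 2 (Lower bound at every step).** *Let the target states $\psi_x$ be pure, let $0\le\lambda_t<\lambda_{t-1}\le1$, and let $1\le k\le d$. For the step from $\rho_x=\mathcal D_{\lambda_{t-1}}(\psi_x)$ to $\rho_x'=\mathcal D_{\lambda_t}(\psi_x)$,*

$$r_k\ge\sin^2\big(\vartheta(\lambda_t)-\vartheta(\lambda_{t-1})\big),\qquad \vartheta(\lambda):=\arcsin\sqrt{(1-\lambda)(1-k/d)}. \tag{4}$$

For $k<d$ the right side is positive and does not depend on the targets. Letting two targets approach each other sends $\Delta$ to zero while (4) stays fixed. With fewer than $n$ measured ancillas, therefore, no error bound that vanishes with $\Delta$ holds for all $n$-qubit ensembles.

## 4 MIXTURES OF UNITARIES AND UNITAL CHANNELS

ICQD suggests that information calibration may carry over to other forward channels. For measured recovery, the first extension includes local depolarization and all Pauli noise.

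**Theorem 3 (Mixtures of unitaries).** *If $\mathcal N$ is a mixture of unitary channels, every ensemble satisfies $r_{d^2}\le1-e^{-\Delta}$.*

The qualitative part of this statement holds for a larger class.

**Theorem 4 (Vanishing error characterizes unitality).** *For a fixed channel $\mathcal N$ on $\mathbb C^d$, the following are equivalent:*

*(i) $\mathcal N(\mathbb I)=\mathbb I$;*

*(ii) $r_\infty=0$ for every ensemble with $\Delta=0$;*

*(iii) along every sequence of ensembles of bounded size, $\Delta\to0$ implies $r_\infty\to0$.*

One might now expect Theorem 3 to hold for all unital channels, at least up to a constant. It fails by a power of $\Delta$.

**Theorem 5 (A square-root gap).** *For every even $d\ge30$, there are a unital channel on $\mathbb C^d$ and four equiprobable full-rank states such that*

$$\Delta\le\frac4{d^2},\qquad r_\infty\ge\frac1{1100\,d}\ge\frac{\sqrt\Delta}{2200}. \tag{5}$$

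*The channel adjoins one maximally mixed qubit, permutes the computational basis, and discards one qubit.*

In this example an unrestricted recovery channel has loss $O(d^{-2})$, so measuring all ancillas costs a factor $\Omega(d)$.

The forward channel moves a spin half a site to the left or right along a chain. The four states vary slowly along the chain, so little information is lost. Accurate recovery of the maximally mixed state forces the Kraus operators to be close to multiples of unitaries. A determinant obstruction then prevents any unitary from accurately recovering the other three states together.

Discarding a few ancillas removes the gap. Let $r^{(h)}$ be the infimum of $1-\mathbb EF^2$ over finite-outcome instruments with at most $2^h$ Kraus operators per outcome. Such an instrument discards $h$ ancilla qubits and measures the rest.

**Theorem 6 (A few discarded ancillas).** *For every unital channel, every ensemble and every integer $h\ge0$,*

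$$r^{(h)}\le\big(\sqrt\Delta+2^{-h/2}\big)^2 .$$

For $0<\Delta<1$, taking $h=\lceil\log_2(1/\Delta)\rceil$ gives $r^{(h)}\le4\Delta$ in every dimension.

## 5 THE FOUR-QUBIT EXPERIMENT

The generation study of ICQD uses 100 pure ground states of a four-qubit transverse-field Ising model, twelve equal-information steps, and two measured ancillas. Its Appendix C.5 reports $\Delta_{12}=0.020347712$. Every recovery-focused model has its largest violation at that step, although an unrestricted channel has loss about $0.0092$ there. We take $\lambda_{12}=0$, following the equal-information protocol of its Appendix C.1.

**Corollary 7 (Infeasibility at every depth).** *Consider any pure-state ensemble with $d=16$ whose equal-information grid has $T=12$, $\lambda_{12}=0$ and $0.0203\le\Delta_{12}\le0.0204$. For $0<\gamma\le1/e$, every measured recovery of step $12$ with four outcomes has*

$$L_\gamma\ge0.0235>\Delta_{12}.$$

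The constrained learning problem is therefore infeasible for that architecture. Randomizing the circuit or the pure ancilla input does not help, since the bound holds for each draw. The corollary forces an excess of at least $0.0031$. The smallest reported mean excess is $0.0145$, so optimization may still account for part of the violation.

## 6 DISCUSSION AND CONCLUSION

An information budget has to be read together with the ancillas available to the reverse step. For depolarizing noise, the infidelity guarantee $1-e^{-\Delta}$ survives complete measurement for all ensembles precisely when there are at least $d$ outcomes. Below that threshold, (4) gives a feasibility test for pure targets that can be run before training.

For other noise, the structure of the forward channel also matters. Mixtures of unitaries retain the guarantee. General unital channels retain its qualitative form but can lose a square root, and non-unital channels lose even the qualitative form.

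## A PROOFS OF MAIN RESULTS

Throughout, $\sigma=\sum_xp_x\rho_x$ and $\sigma'=\mathcal N(\sigma)$. Schatten norms are unnormalized.

### A.1 Loss comparison, continuity, and interpolation

For $F\in[0,1]$ and $\gamma\le1/e$,

$$2(1-F)\le-2\log\max\{\gamma,F\}\le c_\gamma(1-F^2).$$

The second inequality follows from convexity of $-\log$ on $[\gamma^2,1]$. Taking expectations and using $\mathbb EF\le\sqrt{1-r}$ proves (2).

Consider an instrument with Kraus operators $A_{b,j}$, where only $b$ is observed. Stack the matrices $\sqrt{\rho_x'}A_{b,j}^\dagger$ vertically over $j$ to form $B_{x,b}$. The unnormalized output is $B_{x,b}^\dagger B_{x,b}$, so

$$\mathbb EF^2=\sum_xp_x\sum_b\|B_{x,b}\sqrt{\rho_x}\|_1^2 .$$

By Hölder's inequality, the square root of the inner sum is $1$-Lipschitz in each of $\sqrt{\rho_x}$ and $\sqrt{\rho'_x}$ for $\|\cdot\|_2$, whatever the instrument. Hence $r_k$, $r_\infty$ and $r^{(h)}$ are continuous in the ensemble, as is $\Delta$. For the upper bounds in Theorems 1, 3 and 6 we may thus assume that every $\rho_x$ is invertible. Unitality then makes every $\rho'_x$ invertible.

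The next lemma is a scalar form of the argument of Wilde (2015).

**Lemma 8 (Interpolation).** *Let $K_i$ be Kraus operators of $\mathcal N$, and suppose all $\rho_x$ and $\rho_x'$ are invertible. Define*

$$g(z)=\sum_xp_x\sum_i\operatorname{Tr}\big[\rho_x^{1-z}K_i^\dagger(\rho_x')^{z}(\sigma')^{-z}K_i\sigma^z\big].$$

*Then $\sup_{\operatorname{Re}z=1/2}|g(z)|\ge e^{-\Delta/2}$.*

*Proof.* The function $g$ is entire and bounded on the strip $0\le\operatorname{Re}z\le1/2$. It satisfies $g(0)=1$ and

$$g'(0)=\sum_xp_x\big[D(\rho_x'\|\sigma')-D(\rho_x\|\sigma)\big]=-\Delta .$$

On $\operatorname{Re}z=0$ we have $|g|\le1$, because $\mathcal N^\dagger$ maps unitaries to contractions. If $M$ is the stated supremum, the three-lines theorem gives $|g(s)|\le M^{2s}$ for $0<s<1/2$. Letting $s\downarrow0$ yields $-\Delta\le2\log M$. □

For a fixed $z$ with $\operatorname{Re}z=1/2$ and any matrix $K$, define

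$$A(K)=\sigma^{\bar z}K^\dagger(\sigma')^{-\bar z},\qquad\text{so that}\qquad A(K)^\dagger A(K)=(\sigma')^{-z}K\sigma K^\dagger(\sigma')^{-\bar z}. \tag{6}$$

### A.2 Proofs of Theorems 1 and 3

Write $\mathcal N(\rho)=\sum_iw_iU_i\rho U_i^\dagger$ as a finite mixture, and fix $z$ with $\operatorname{Re}z=1/2$. For a unitary $U$, set

$$\phi(U)=\sum_xp_x\big\|\sqrt{\rho_x}A(U)\sqrt{\rho_x'}\big\|_1^2 .$$

Since $A(U)\sigma'A(U)^\dagger=\sigma$, Hölder's inequality gives $\phi(U)\le1$. Imaginary powers of invertible states are unitary, so

$$\big|\operatorname{Tr}[\rho_x^{1-z}U^\dagger(\rho_x')^zA(U)^\dagger]\big|\le\big\|\sqrt{\rho_x}A(U)\sqrt{\rho_x'}\big\|_1 .$$

Take $K_i=\sqrt{w_i}U_i$ in the definition of $g$. Cauchy–Schwarz then gives

$$\sum_iw_i\big(1-\phi(U_i)\big)\le1-|g(z)|^2. \tag{7}$$

The polytope $\mathcal P=\{q\ge0:\sum_iq_iU_i\sigma U_i^\dagger=\sigma'\}$ contains $w$, and taking traces shows that its points are probability vectors. By (6), each $q\in\mathcal P$ defines a measured recovery $\{\sqrt{q_i}A(U_i)\}$ with error $\sum_iq_i(1-\phi(U_i))$.

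This linear function is minimized at a vertex. Since $\mathcal P$ is cut out by $d^2$ real equations, a vertex has at most $d^2$ nonzero coordinates. Thus $r_{d^2}\le1-|g(z)|^2$, and Lemma 8 proves Theorem 3.

For $\mathcal D_\lambda$, let $X$ and $Z$ be the shift and clock matrices in an eigenbasis of $\sigma$. Then $\mathcal D_\lambda$ is the mixture of the unitaries $X^jZ^l$, $0\le j,l<d$, with weights $\lambda\delta_{j0}\delta_{l0}+(1-\lambda)/d^2$.

Because $Z$ commutes with $\sigma$, moving weight between unitaries with the same $j$ stays inside $\mathcal P$. For each $j$, move all of it to an $l$ that maximizes $\phi(X^jZ^l)$, and call that unitary $V_j$. The new weights are $q_j=\lambda\delta_{j0}+(1-\lambda)/d$, and (7) remains valid for them.

Keep only the indices $j<k$. Each $1-\phi(V_j)$ is nonnegative, so

$$\sum_{j<k}q_j\phi(V_j)\ge\sum_{j<k}q_j-\big(1-|g(z)|^2\big)=|g(z)|^2-(1-\lambda)\Big(1-\frac kd\Big). \tag{8}$$

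The retained operators $\sqrt{q_j}A(V_j)$ stack to a contraction $C:\mathbb C^d\to\mathbb C^{kd}$. Write $C=V|C|$ with $V$ an isometry. Then $C$ is the average of the two isometries $V\big(|C|\pm i\sqrt{\mathbb I-|C|^2}\big)$, each of which is a measured recovery with $k$ outcomes.

The double sum in (1) is convex in the stacked matrix, so one of these isometries achieves at least the value (8). Lemma 8 now gives (3). For a single pure state, $\Delta=0$, and Theorem 2 with $\lambda_{t-1}=1$ gives equality. □

### A.3 Proof of Theorem 2

Fix a label and drop its index. Choose unitaries $W_b$ such that

$$f_b:=\big\|\sqrt\rho A_b\sqrt{\rho'}\big\|_1=\operatorname{Tr}\big[W_b\sqrt\rho A_b\sqrt{\rho'}\big].$$

Choose a nonnegative unit vector $(c_b)$ with $\sum_bc_bf_b=(\sum_bf_b^2)^{1/2}$. Let $\Pi$ be a rank-$k$ projector whose range contains the $k$ vectors $W_b|\psi\rangle$.

For $P=\Pi$ and for $P=\mathbb I-\Pi$, Cauchy–Schwarz and $\sum_bA_b^\dagger A_b=\mathbb I$ give

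$$\Big|\sum_bc_b\operatorname{Tr}\big[PW_b\sqrt\rho\,A_b\sqrt{\rho'}P\big]\Big|\le\Big(\sum_bc_b^2\operatorname{Tr}[PW_b\rho W_b^\dagger]\Big)^{1/2}\big(\operatorname{Tr}P\rho'\big)^{1/2}. \tag{9}$$

By the choice of $\Pi$, we have $\operatorname{Tr}[(\mathbb I-\Pi)W_b\rho W_b^\dagger]=\sin^2\vartheta(\lambda_{t-1})$ for every $b$. Since $\rho'\ge(1-\lambda_t)\mathbb I/d$, we also have $\operatorname{Tr}[(\mathbb I-\Pi)\rho']=\sin^2\alpha$ for some $\alpha\in[\vartheta(\lambda_t),\pi/2]$. Adding the two instances of (9) yields

$$\Big(\sum_bf_b^2\Big)^{1/2}\le\cos\big(\alpha-\vartheta(\lambda_{t-1})\big)\le\cos\big(\vartheta(\lambda_t)-\vartheta(\lambda_{t-1})\big).$$

Squaring and averaging over labels proves (4). □

### A.4 Proof of Theorem 4

Statement (iii) implies (ii) by taking a constant sequence. The converse follows from continuity and the compactness of the set of ensembles of bounded size.

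**(ii) implies (i).** Take the single state $\rho=\mathbb I/d$. By Hölder's inequality, every measured recovery satisfies

$$1-r=\frac1d\sum_b\big\|A_b\sqrt{\rho'}\big\|_1^2\le\frac1d\sum_b\big\|A_b(\rho')^{1/4}\big\|_2^2\,\big\|(\rho')^{1/4}\big\|_2^2=\frac{(\operatorname{Tr}\sqrt{\rho'})^2}{d}.$$

The right side is less than one unless $\rho'=\mathbb I/d$.

**(i) implies (ii).** If $\Delta=0$, some channel $\mathcal R$ satisfies $\mathcal R(\rho'_x)=\rho_x$ for all $x$ with $p_x>0$ (Petz, 1986; Junge et al., 2018). The Koashi–Imoto theorem (Koashi & Imoto, 2002; Hayden et al., 2004) provides a decomposition

$$\operatorname{supp}\sigma=\bigoplus_jJ_j\otimes E_j,\qquad\rho_x=\bigoplus_j\rho_{x,j}\otimes\omega_j,$$

where the $\omega_j$ are invertible states independent of $x$. It also states that every Kraus operator of a channel fixing all $\rho_x$ acts on this support in the form $\bigoplus_j\mathbb I\otimes V_j$.

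Apply this to $\mathcal R\circ\mathcal N$, whose Kraus operators are $R_cK_i$. The compression of $K_i^\dagger K_l=\sum_c(R_cK_i)^\dagger R_cK_l$ to $\operatorname{supp}\sigma$ has the form $\bigoplus_j\mathbb I\otimes M_{j,il}$. For each $j$, the block matrix $(M_{j,il})_{il}$ is positive semidefinite. It therefore factors as $M_{j,il}=K_{j,i}^\dagger K_{j,l}$, where the ranges of the maps $K_{j,i}:E_j\to E_j'$ span $E_j'$.

The assignment $u\otimes K_{j,i}v\mapsto K_i(u\otimes v)$ preserves inner products, so it embeds $\bigoplus_jJ_j\otimes E_j'$ in $\mathbb C^d$. Under this embedding,

$$\mathcal N(Y\otimes\omega_j)=Y\otimes\omega_j',\qquad\omega_j':=\sum_iK_{j,i}\omega_jK_{j,i}^\dagger>0 .$$

The output of a unital channel is majorized by its input. Take $Y=\mathbb I$ and compare the sums of the largest $s\dim J_j$ eigenvalues for each integer $s$. This shows that $\omega_j$ majorizes $\omega'_j$, after padding with zeros. By Uhlmann's majorization theorem, there are probabilities $q_{j,b}$ and isometries $V_{j,b}$ with $\omega_j'=\sum_bq_{j,b}V_{j,b}\omega_jV_{j,b}^\dagger$.

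For $\mathbf b=(b_j)_j$, define

$$A_{\mathbf b}=\Big(\prod_jq_{j,b_j}\Big)^{1/2}\bigoplus_j\mathbb I\otimes\omega_j^{1/2}V_{j,b_j}^\dagger(\omega_j')^{-1/2}.$$

Then $A_{\mathbf b}\rho_x'A_{\mathbf b}^\dagger=(\prod_jq_{j,b_j})\rho_x$, and $\sum_{\mathbf b}A_{\mathbf b}^\dagger A_{\mathbf b}$ is the projector onto $\operatorname{supp}\sigma'$. Adding the complementary projector as a final outcome gives an exact measured recovery. □

### A.5 Proof of Theorem 5

#### A.5.1 The channel and the ensemble

Let $d=2m$. Label the input basis by $|L\rangle$, $|R\rangle$ and $|j,s\rangle$, with $1\le j<m$ and $s\in\{0,1\}$. Label the output basis by $|j,s\rangle'$, with $1\le j\le m$. For a coin qubit $c\in\{0,1\}$, define

$$W|j,s\rangle|c\rangle=|j+c,s\rangle'|c\rangle,\qquad W|L\rangle|c\rangle=|1,c\rangle'|1\rangle,\qquad W|R\rangle|c\rangle=|m,c\rangle'|0\rangle .$$

This is a bijection of basis vectors, so $\mathcal N(\rho)=\operatorname{Tr}_{\rm coin}[W(\rho\otimes\mathbb I/2)W^\dagger]$ is a unital channel.

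Define three $2\times2$ matrix functions:

$$h_1(\theta)=\cos\theta\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad h_2(\theta)=\sin\theta\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad h_3(\theta)=\sin\theta\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

All three are scalar at $\theta=0$ and $\theta=\pi$. On the input, let $H_i$ act as $h_i(2j\pi/d)$ on site $j$, and as the scalars $h_i(0)$ and $h_i(\pi)$ on $|L\rangle$ and $|R\rangle$. On the output, let $H_i'$ act as $h_i((2j-1)\pi/d)$ on site $j$. These six matrices are traceless Hermitian contractions.

Every move made by $W$ changes the angle by $\pi/d$. Hence

$$\big\|W(H_i\otimes\mathbb I)W^\dagger-H_i'\otimes\mathbb I\big\|_\infty\le\frac\pi d,\qquad\text{and so}\qquad\|\mathcal N(H_i)-H_i'\|_2\le\frac\pi{\sqrt d}. \tag{10}$$

The ensemble consists of $\rho_0=\mathbb I/d$ and $\rho_i=(\mathbb I+H_i/2)/d$ for $i=1,2,3$. Every $\rho_i$ and $\rho_i'$ has its spectrum in $[1/(2d),\,3/(2d)]$.

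#### A.5.2 The information loss

For $i\ge1$, set $\xi=W(\rho_i\otimes\mathbb I/2)W^\dagger$ and $\zeta=(\mathbb I+H_i'/2)/d\otimes\mathbb I/2$. These are states in dimension $2d$. By (10), $\|\xi-\zeta\|_\infty\le\pi/(4d^2)$, and also $\zeta\ge\mathbb I/(4d)$. Therefore

$$S(\rho_i')-S(\rho_i)=D(\xi\|\rho_i'\otimes\mathbb I/2)\le D(\xi\|\zeta)\le\operatorname{Tr}\big[(\xi-\zeta)^2\zeta^{-1}\big]\le\frac{\pi^2}{2d^2}.$$

Unitality gives $\rho_0'=\rho_0$ and $S(\sigma')\ge S(\sigma)$. It follows that $\Delta\le3\pi^2/(8d^2)\le4/d^2$.

#### A.5.3 The determinant obstruction

**Lemma 9.** *Every unitary $U$ satisfies $\sum_{i=1}^3\|H_i-UH_i'U^\dagger\|_2^2\ge4$.*

*Proof.* For $\varphi\in[0,\pi]$, let

$$u_\varphi=H_1+\mathrm i(\cos\varphi\,H_2+\sin\varphi\,H_3),$$

and define $v_\varphi$ in the same way from the matrices $UH_i'U^\dagger$. Each two-dimensional site contributes a block in $SU(2)$, while $|L\rangle$ and $|R\rangle$ contribute $1$ and $-1$. Thus $u_\varphi$ and $v_\varphi$ are unitary, and $w_\varphi=v_\varphi^\dagger u_\varphi$ has determinant $-1$.

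Suppose that no $w_\varphi$ has eigenvalue $-1$. Let $\Theta(\varphi)$ be the sum of the arguments of its eigenvalues, each taken in $(-\pi,\pi)$. Then $\Theta$ is continuous and always an odd multiple of $\pi$, so it is a nonzero constant. But $w_\pi=v_0u_0^\dagger$ is conjugate to $w_0^\dagger=u_0^\dagger v_0$, which gives $\Theta(\pi)=-\Theta(0)$. This is a contradiction.

Hence $\|u_\varphi-v_\varphi\|_\infty=2$ for some $\varphi$. The matrices $D_i=H_i-UH_i'U^\dagger$ are Hermitian, so

$$4\le\|u_\varphi-v_\varphi\|_2^2=\|D_1\|_2^2+\|\cos\varphi\,D_2+\sin\varphi\,D_3\|_2^2\le\sum_{i=1}^3\|D_i\|_2^2 .\qquad\square$$

Combining Lemma 9 with (10), for $d\ge30$ we obtain

$$\Big(\sum_{i=1}^3\|H_i-U\mathcal N(H_i)U^\dagger\|_2^2\Big)^{1/2}\ge2-\pi\sqrt{3/d}\ge1. \tag{11}$$

#### A.5.4 From unitaries to arbitrary Kraus operators

For any matrix $M$, define

$$\ell_i(M)=\big\|M\sqrt{\rho_i'}\big\|_2^2-\big\|\sqrt{\rho_i}M\sqrt{\rho_i'}\big\|_1^2=\min_{c\ge0,\ V\text{ unitary}}\big\|M\sqrt{\rho_i'}-c\sqrt{\rho_i}V\big\|_2^2 . \tag{12}$$

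The second equality follows by expanding the square. By (1), $r=\frac14\sum_b\sum_{i=0}^3\ell_i(A_b)$.

First let $M=U$ be unitary. Put $P=U\sqrt{\rho_i'}$ and $Q=\sqrt{\rho_i}V$, with the unitary $V$ chosen to maximize $\operatorname{Re}\operatorname{Tr}Q^\dagger P$. Then $\|P-Q\|_2^2=2-2\sqrt{1-\ell_i(U)}\le2\ell_i(U)$. Both $P$ and $Q$ have operator norm at most $\sqrt{3/(2d)}$. For $i\ge1$, this gives

$$\frac1{4d^2}\|H_i-U\mathcal N(H_i)U^\dagger\|_2^2=\|PP^\dagger-QQ^\dagger\|_2^2\le\frac6d\|P-Q\|_2^2\le\frac{12}d\,\ell_i(U).$$

By (11), $\sum_{i=1}^3\ell_i(U)\ge1/(48d)$.

Now let $M$ be arbitrary with $\|M\|_2^2=d$. Write $\ell_0=\ell_0(M)$ and $\Sigma=\sum_{i=0}^3\ell_i(M)$. The minimizer in (12) for $i=0$ supplies a unitary $U$ and the scalar $c=\sqrt{1-\ell_0}$ with $\|M-cU\|_2^2=d\,\ell_0$. Since (12) is a squared distance to a fixed set, the triangle inequality gives

$$c\sqrt{\ell_i(U)}=\sqrt{\ell_i(cU)}\le\sqrt{\ell_i(M)}+\sqrt{3\ell_0/2}.$$

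Taking the Euclidean norm over $i=1,2,3$ and applying Cauchy–Schwarz,

$$\frac{c}{\sqrt{48d}}\le\sqrt{\Sigma-\ell_0}+\sqrt{9\ell_0/2}\le\sqrt{11\Sigma/2}.$$

Since $c^2\ge1-\Sigma$, we conclude that $\Sigma\ge1/(264d+1)$.

Each $\ell_i$ is homogeneous of degree two, and $\sum_b\|A_b\|_2^2=d$. Every measured recovery therefore has $r\ge1/(4(264d+1))\ge1/(1100d)$. □

### A.6 Proof of Theorem 6

Let $m=2^h$, and fix $z$ with $\operatorname{Re}z=1/2$. Define

$$a_x(K)=K\rho_x^z,\qquad b_x(K)=(\rho_x')^zA(K)^\dagger .$$

For Kraus operators $K_i$ of $\mathcal N$, both $\sum_i\|a_x(K_i)\|_2^2$ and $\sum_i\|b_x(K_i)\|_2^2$ equal one. Moreover $g(z)=\sum_xp_x\sum_i\operatorname{Tr}[a_x(K_i)^\dagger b_x(K_i)]$. Hence, for a suitable phase $\omega$,

$$\sum_xp_x\sum_i\|b_x(K_i)-\omega a_x(K_i)\|_2^2=2-2|g(z)|. \tag{13}$$

Let $\zeta_{ij}$ be independent uniform fourth roots of unity, and set $G_j=m^{-1/2}\sum_i\zeta_{ij}K_i$ for $1\le j\le m$. Then $\mathbb E\sum_jG_j\sigma G_j^\dagger=\sigma'$. By (6), the operators $\sqrt{\Pr(\zeta)}\,A(G_j)$ form an instrument with outcome $\zeta$ and $m$ Kraus operators per outcome. Expectations below are over uniform $\zeta$.

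Stack the $G_j$ into $G=V|G|$, with $V$ an isometry, and stack the $b_x(G_j)$ into $B_x$. The matrix $\omega V\rho_x^z$ has unit Hilbert–Schmidt norm, and its inner product with $B_x$ has modulus at most $\|B_x\sqrt{\rho_x}\|_1$. Thus the error of the instrument is

$$r=\mathbb E\sum_xp_x\big(\|B_x\|_2^2-\|B_x\sqrt{\rho_x}\|_1^2\big)\le\mathbb E\sum_xp_x\|B_x-\omega V\rho_x^z\|_2^2 .$$

Insert $\omega G\rho_x^z$, apply the triangle inequality, and use (13):

$$\sqrt r\le\sqrt{2-2|g(z)|}+\big(\mathbb E\operatorname{Tr}[\sigma(|G|-\mathbb I)^2]\big)^{1/2}.$$

Finally, $\mathbb E\zeta_{ij}=\mathbb E\zeta_{ij}^2=0$, and unitality gives $\sum_lK_lK_l^\dagger=\mathbb I$. Therefore

$$\mathbb E(|G|-\mathbb I)^2\le\mathbb E(G^\dagger G-\mathbb I)^2=\frac1m\sum_{i\ne l}K_i^\dagger K_lK_l^\dagger K_i\le\frac{\mathbb I}m .$$

Lemma 8 and $2-2e^{-\Delta/2}\le\Delta$ complete the proof. □

### A.7 Proof of Corollary 7

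Let $\bar\psi=\sum_xp_x\psi_x$, and let $\chi(\lambda)$ be the Holevo information at retention $\lambda$. The targets are pure and the twelve decrements are equal, so $S(\bar\psi)=12\Delta_{12}\le0.2448$.

Write the largest eigenvalue of $\bar\psi$ as $1-\eta$, with rank-one eigenprojector $\psi_*$. Since $1-\eta\ge e^{-S(\bar\psi)}$, we have $\eta<1/2$. The binary entropy of $\eta$ is at most $S(\bar\psi)$, whereas that of $0.068$ exceeds $0.248$. Hence $\eta<0.068$.

The average state minimizes the mean relative entropy from the ensemble, so

$$\chi(\lambda)\le\sum_xp_xD\big(\mathcal D_\lambda(\psi_x)\,\|\,\mathcal D_\lambda(\psi_*)\big)=\lambda\eta\log\Big(1+\frac{16\lambda}{1-\lambda}\Big).$$

At $\lambda=0.19$, this is less than $0.19\cdot0.068\cdot1.56<0.0202$. Because $\chi$ is nondecreasing and $\chi(\lambda_{11})=\Delta_{12}\ge0.0203$, it follows that $\lambda_{11}>0.19$.

Theorem 2 with $k/d=1/4$ now gives

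$$\sqrt{1-r}\le\cos\big(\vartheta(0)-\vartheta(0.19)\big)=\sqrt{0.25\cdot0.3925}+\sqrt{0.75\cdot0.6075}<0.98825 .$$

By (2), $L_\gamma\ge2(1-0.98825)=0.0235$. □

## B SCOPE AND LIMITATIONS

The upper bounds are existence statements and do not control circuit depth. Theorems 1 and 3 concern Born-averaged infidelity. With $d$ and $d^2$ outcomes respectively, they give $L_\gamma\le c_\gamma\Delta$ for the clipped logarithmic loss, where $c_{0.01}\approx9.2$. We have not shown that this factor can be replaced by one.

At interior retention levels, (4) is quadratic in the step size. For a fixed ensemble it can therefore fall below the budget on a sufficiently fine grid.

Theorem 5 rules out a dimension-independent bound $O(\Delta^\alpha)$ on infidelity or log-fidelity loss for every $\alpha>1/2$. We do not claim that $1/2$ is the worst possible exponent, and the example does not rule out an $O(\sqrt\Delta)$ bound in trace distance.
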